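# The Sample Complexity of Low-Rank Tensor Recovery by Transformed Nonconvex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many Gaussian samples are needed to recover a low-rank tensor by penalizing the singular values of a linear transform of it. For order $K$, side length $n$ and Tucker rank $r$, the best known guarantee for such a model is $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$, obtained by square reshaping. The number of parameters is only $O(nr+r^K)$, and it has been open whether a better transform or a nonconvex penalty closes this gap. We prove that no fixed linear transform improves the worst-case order when the penalty is concave with finite slope at the origin. If the penalty behaves like $x^p$ at the origin, the optimal order over all transforms is $nr^{K-1}(n/r)^{\lfloor (K-1)/2\rfloor(3-2/p)}$ for $2/3\le p\le1$, and it is $nr+r^K$ for $p\le 1/2$. The remaining exponents are resolved for $K\le4$ and for bounded rank. One block diagonal transform attains all these orders. Lower bounds are also given for tensor completion, for CP rank, and for sparse rank-one matrices.

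## 1 Introduction

Multiway data are often modeled by low-rank tensors, which one hopes to reconstruct from few linear samples $\mathbf y=\mathcal A(\mathcal X^*)\in\mathbb R^m$. A standard approach maps the tensor linearly to a matrix and penalizes the singular values of that matrix. This leads to the general model

$$
\min_{\mathcal X}\ G(\mathcal X):=\sum_j g\big(\sigma_j(\mathcal L\mathcal X)\big)\qquad\text{s.t.}\qquad \mathcal A(\mathcal X)=\mathbf y, \tag{1}
$$

where $\mathcal L$ is a linear transform and $g$ is concave. Many pairs $(\mathcal L,g)$ have been proposed. We ask how few samples the best of them needs.

### 1.1 Unfolding-Based Regularization

The classical instance of (1) is the sum of nuclear norms (SNN) of the unfoldings [6]. Mu et al. [16] proved that SNN needs $\Omega(rn^{K-1})$ Gaussian samples, whereas a rank minimization model needs only $O(nr+r^K)$. They also showed that the nuclear norm of the most balanced unfolding succeeds with $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$ samples. How much of the remaining gap can be closed was left open. For third-order tensors of bounded rank, it is the gap between $n^2$ and $n$.

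Related lower bounds for combinations of norms were given by Oymak et al. [18] and Kliesch et al. [14]. These bounds rely on convexity and involve quantities that must be evaluated for the given norms. They do not provide a bound valid for every transform.

### 1.2 Transformed and Nonconvex Regularization

Later models changed the transform. Bengua et al. [2] used tensor train unfoldings, and Song et al. [22] used the frontal slices in a unitary transform domain. Jiang et al. [13] used redundant framelets. For sparse low-rank matrices, Richard et al. [21] proposed the nuclear norm of a linear lifting.

Other models changed the penalty. Zhang [26] applied nonconvex functions to a square unfolding, and Yao et al. [25] applied them to all mode unfoldings. Xia, Ng and Zhang [24] applied a general concave function to the singular values of a block diagonal transform. They bounded the error of all stationary points by comparing the leading and trailing singular values of the transformed error. To our knowledge, no guarantee below the square reshaping bound has been proved for (1) on tensors of low Tucker rank with a continuous penalty.

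### 1.3 The Contribution

We take from [24] the idea of applying a concave function to the spectrum of one block diagonal transform, and use it to optimize the sample complexity over all transforms. The answer is governed by the exponent $p$ of $g$ at the origin.

First, we construct a transform for which the sample complexity decreases polynomially as $p$ decreases, and reaches the order of the number of parameters at $p=1/2$. Second, we prove a lower bound for every linear transform, of any size. A stationary point of an auxiliary problem with a logarithmic spectral penalty normalizes the transform, after which a fourth moment computation suffices. The two bounds agree up to constants, except possibly when $K\ge5$, $1/2<p<2/3$ and $r$ is unbounded. In particular, square reshaping is order-optimal among all nuclear norm models of the form (1).

The main result and the recovery guarantee are stated in Section 2. Section 3 presents the lower bounds, and Section 4 concludes. The proofs are collected in the appendices.

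### 1.4 Preliminaries

Unless stated otherwise, tensors are real, of order $K\ge3$ and of size $n\times\cdots\times n$, and $1\le r\le n$. The positive constants $c,C$ depend only on $K$ and $p$.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $\mathcal X_{(\alpha)}$ | Unfolding whose rows are indexed by the modes in $\alpha\subset\{1,\dots,K\}$ |
| $\mathfrak S_r$ | Tensors whose $K$ single-mode unfoldings have rank at most $r$ |
| $\sigma_j(\mathbf M)$ | The $j$-th largest singular value, equal to $0$ for $j>\operatorname{rank}\mathbf M$ |
| $\Phi_g(\mathbf M)$ | $\sum_j g(\sigma_j(\mathbf M))$ |
| $\Vert\mathbf M\Vert_p$, $\Vert\mathbf M\Vert$ | Schatten (quasi-)norm and spectral norm |
| $t,\ h,\ q$ | $t=n/r$, $\ h=\lfloor (K-1)/2\rfloor$, $\ q=2/p-1$ |

We recall two known results.

**Lemma 1** ([27], see also [5]). *Let $g:\mathbb R_+\to\mathbb R_+$ be concave with $g(0)=0$. For matrices of equal size,*
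$$\sum_j|g(\sigma_j(\mathbf A))-g(\sigma_j(\mathbf B))|\le\Phi_g(\mathbf A-\mathbf B).$$
*In particular, $\Phi_g$ is subadditive.*

We call $\mathcal A$ Gaussian if its matrix has independent $N(0,1)$ entries.

**Lemma 2** ([7]). *Let $\mathcal A$ be Gaussian and let $D$ be a closed subset of the unit sphere. Put $w(D)=\mathbb E\sup_{\mathcal H\in D}\langle\mathcal G,\mathcal H\rangle$, where $\mathcal G$ is a standard Gaussian tensor. For $u>0$, with probability at least $1-e^{-u^2/2}$,*
$$\inf_{\mathcal H\in D}\|\mathcal A(\mathcal H)\|_2\ge\sqrt{m-1}-w(D)-u.$$

## 2 Nonconvex Model with a General Transform

A *transform* is a linear map $\mathcal L$ from tensors to $\mathbb R^{d_1\times d_2}$, where $d_1,d_2$ are arbitrary. It may depend on $n,r,K,m$ and $g$, but it is fixed before $\mathcal A$ is drawn.

**Assumption 1.** For some $p\in(0,1]$, the function $g:\mathbb R_+\to\mathbb R_+$ satisfies:

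(i) $g$ is concave and non-decreasing, and $g(0)=0$.

(ii) $g(x)/x^p$ is non-increasing, and tends to a limit $\ell\in(0,\infty)$ as $x\to0^+$.

The case $p=1$ contains the nuclear norm and the penalties of [24], including SCAD, MCP and the logarithm. Examples with $p<1$ are $x^p$, $\min\{x^p,1\}$ and $\log(1+x^p)$.

**Remark 1.** Sums over several transforms correspond to block diagonal $\mathcal L$, and entrywise penalties correspond to diagonal $\mathcal L$. Complex transforms, such as the Fourier transform, are included because the real representation of a complex matrix has the same singular values, each repeated twice.

### 2.1 Sample Complexity

Let $m_g^*$ be the least $m$ for which there is a transform with the following property: for Gaussian $\mathcal A$, each fixed $\mathcal X^*\in\mathfrak S_r$ is the unique minimizer of (1) with probability at least $1/2$. Define

$$
\underline M:=nr+r^K+r^Kt^{\,1+h(3-2/p)},\qquad \overline M:=\underline M+r^Kt^{\,4-2/p}.
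$$

**Theorem 1.** *Suppose that $g$ satisfies Assumption 1. Then*
$$c\,\underline M\le m_g^*\le C\,\overline M.$$

The proof is completed in Appendix D. We have $\overline M\le2\underline M$ whenever $K\le4$, $p\ge2/3$ or $p\le1/2$. This gives Table 2.

**Table 2. Order of the optimal number of samples**

| Range | Order of $m_g^*$ |
|---|---|
| $p=1$ | $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$ |
| $2/3\le p\le1$ | $nr^{K-1}(n/r)^{h(3-2/p)}$ |
| $1/2\le p\le2/3$ and $K\in\{3,4\}$ | $nr+r^K(n/r)^{4-2/p}$ |
| $p\le2/3$ and bounded $r$ | $n$ |
| $p\le1/2$ | $nr+r^K$ |

### 2.2 Recovery Guarantee

Let $\mathfrak T$ consist of the singletons $\{1\},\dots,\{K\}$ and the sets $\{1,\dots,k\}$ with $2\le k\le K-2$. It has $J=2K-3$ members. Put
$$r_\alpha=r^{\min\{|\alpha|,K-|\alpha|\}},\qquad R=r^{\lfloor K/2\rfloor},$$
and define the block diagonal transform

$$
\mathcal L_r\mathcal X:=\operatorname{bdiag}\Big(\sqrt{r_\alpha/R}\ \ \mathbf I_{R/r_\alpha}\otimes\mathcal X_{(\alpha)}\Big)_{\alpha\in\mathfrak T}. \tag{2}
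$$

Each of the $J$ blocks has Frobenius norm $\|\mathcal X\|_F$, and has rank at most $R$ when $\mathcal X\in\mathfrak S_r$.

**Theorem 2.** *Suppose that $g$ satisfies Assumption 1, $\mathcal L=\mathcal L_r$, and $\mathcal A$ is Gaussian with $m\ge C\overline M$. With probability at least $1-e^{-m/8}$, all $\mathcal X^*\in\mathfrak S_r$ and all tensors $\tilde{\mathcal X}$ with $G(\tilde{\mathcal X})\le G(\mathcal X^*)$ satisfy*
$$
\|\tilde{\mathcal X}-\mathcal X^*\|_F\le\frac4{\sqrt m}\,\|\mathcal A(\tilde{\mathcal X}-\mathcal X^*)\|_2 .
$$

Theorem 2 is proved in Appendix A. It gives exact recovery of all tensors in $\mathfrak S_r$ at once, with no assumption on their condition numbers. If the samples contain noise of norm at most $\eta$ and the constraint is relaxed to $\|\mathcal A(\mathcal X)-\mathbf y\|_2\le\eta$, then every minimizer has error at most $8\eta/\sqrt m$.

**Remark 2.** For $K=3$, the transform (2) gives the overlapped penalty of [25], whose possible suboptimality is mentioned in [24]. Theorem 1 shows that, on tensors of low Tucker rank, no fixed transform beats it by more than a constant factor. This does not affect the advantage of slice-based transforms on tensors with low multi-rank and high Tucker rank.

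## 3 Lower Bound for All Transforms

### 3.1 Comparison Inequality

A random tensor $\mathcal X$ is *isotropic* in a coordinate subspace $V$ if it takes values in $V$ and its coordinates there satisfy $\mathbb E\mathcal X_i\mathcal X_j=\delta_{ij}$.

**Definition 1.** A family of matrices $(\mathbf B_i)$ is *admissible* if $\sum_i\mathbf B_i\mathbf B_i^T\preceq\mathbf I$ and $\sum_i\mathbf B_i^T\mathbf B_i\preceq\mathbf I$. An isotropic $\mathcal X$ has *matrix kurtosis* at most $\kappa$ if every admissible family satisfies
$$
\mathbb E\Big\|\sum_i\mathcal X_i\mathbf B_i\Big\|_4^4\le\kappa\sum_i\|\mathbf B_i\|_F^2 .
$$

Scalar families show that $\kappa\ge1$.

**Theorem 3.** *Let $\mathcal X$ be isotropic in $V$ with matrix kurtosis at most $\kappa$. Let $\mathcal Z$ be any other isotropic random tensor in $V$. For every transform $\mathcal L$ and every continuous, concave, non-decreasing $g$ with $g(0)=0$,*
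$$
\mathbb E\,\Phi_g(\mathcal L\mathcal Z)\le11\,\kappa\ \mathbb E\,\Phi_g\big(\kappa^{-1/2}\mathcal L\mathcal X\big). \tag{3}
$$

The proof is given in Appendix B. We apply (3) to the following distribution. For sizes $n_1,\dots,n_K$, a *Gaussian Tucker tensor* is
$$
\mathcal X=r^{-K/2}\,\mathcal C\times_1\mathbf U_1\cdots\times_K\mathbf U_K,
$$
where $\mathcal C\in\mathbb R^{r\times\cdots\times r}$ and $\mathbf U_k\in\mathbb R^{n_k\times r}$ have independent $N(0,1)$ entries. Write $n_\alpha=\prod_{k\in\alpha}n_k$, with $n_\emptyset=1$.

**Lemma 3.** *A Gaussian Tucker tensor of any order $K\ge1$ is isotropic, with matrix kurtosis at most*
$$
3^{K+1}\max_{\alpha\cap\beta=\emptyset}\frac{\min\{n_\alpha,n_\beta\}}{r^{\min\{|\alpha|,|\beta|\}}}. \tag{4}
$$

Lemma 3 is proved in Appendix C. If all $n_k=n$, then (4) equals $3^{K+1}t^{\lfloor K/2\rfloor}$.

**Remark 3.** Take $r=1$ and $g(x)=x^p$. As $p\to0$, inequality (3) gives the barrier for rank methods of Efremenko et al. [4], up to a constant. At $p=1$, it can also be derived, up to a constant, from the iterated noncommutative Khintchine inequality [11]. Linear Khintchine inequalities for $p<1$ appear in [19, 3], and the use of fourth moments is classical in that subject. Our normalization solves the matrix equation of [12], and is a regularized form of operator scaling [10]. Lovitz [15] has used operator scaling to prove a barrier for the rank of linear flattenings.

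### 3.2 Necessary Number of Samples

Let $\mathcal X$ be as in Theorem 3. Let $\mathcal P$ be a random orthogonal projection of $V$, independent of $\mathcal X$, with $\mathbb E\mathcal P=\delta\,\mathrm{Id}$ and $\delta>0$. The second moment matrix of $\mathcal P\mathcal X$ is $\mathbb E\mathcal P^2=\delta\,\mathrm{Id}$, so $\delta^{-1/2}\mathcal P\mathcal X$ is isotropic. Hence (3) gives

$$
\mathbb E\|\mathcal L\mathcal P\mathcal X\|_p^p\le11\,(\delta\kappa^q)^{p/2}\ \mathbb E\|\mathcal L\mathcal X\|_p^p. \tag{5}
$$

In our applications, $\mathcal P\mathcal X$ is the least norm tensor in $V$ that fits the samples. When $\delta\kappa^q$ is small, its expected penalty is below that of the true tensor.

**Theorem 4.** *Suppose that $g$ satisfies Assumption 1 and $\mathcal A$ is Gaussian. Let $\mathfrak S$ be a cone carrying a random tensor that is isotropic in a subspace of dimension $N$ and has matrix kurtosis at most $\kappa$. For every transform, there is $\mathcal X^*\in\mathfrak S$ that is the unique minimizer of (1) with probability at most*
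$$22\,(m\kappa^q/N)^{p/2}.$$

**Remark 4.** For a nonhomogeneous penalty, the worst case includes the amplitude of $\mathcal X^*$. The proof in Appendix D shows that, at any prescribed amplitude $\|\mathcal L\mathcal X^*\|=B$, the constant $22$ can be replaced by $11\ell B^p/g(B)$. Thus, tuning SCAD or MCP to the amplitude can save at most a factor of order $(\ell B/g(B))^2$.

### 3.3 Tensor Completion

For entry sampling, a worst-case bound would be uninformative because of spiky tensors. The next result concerns typical tensors.

**Theorem 5.** *Let $\mathcal X$ be a Gaussian Tucker tensor with all $n_k=n$, and let $\Omega$ be an independent uniformly random set of $m$ entries. For every $\varepsilon>0$, there is $c_\varepsilon>0$, depending only on $\varepsilon,K,p$, with the following property. If $\mathcal L\ne0$ and*
$$m\le c_\varepsilon\, n^K(r/n)^{q\lfloor K/2\rfloor},$$
*then the zero-filled tensor $\mathcal P_\Omega\mathcal X$ satisfies $\|\mathcal L\mathcal P_\Omega\mathcal X\|_p<\|\mathcal L\mathcal X\|_p$ with probability at least $1-\varepsilon$.*

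The proof is in Appendix E. For $K=3$, every transformed nuclear norm therefore needs $\Omega(rn^2)$ entries. At bounded rank, polynomial time methods need only about $n^{3/2}$ entries, up to logarithms [1, 23]. For $p>4/5$, even the global minimizer of a transformed Schatten model needs polynomially more.

### 3.4 Other Low-Dimensional Structures

**Corollary 1.** *Suppose that Assumption 1 holds with $p=1$. For every transform, recovering each signal with probability at least $1/2$ from Gaussian samples requires:*

*(i) $m\ge c\,rn^{\lceil K/2\rceil}$ for tensors of CP rank at most $r\le n^{\lfloor K/2\rfloor}$;*

*(ii) $m\ge c\min\{k^2,n\}$ for rank-one $n\times n$ matrices with at most $k\le n$ nonzero rows and columns.*

The proof is in Appendix F. Part (i) matches the CP rank guarantee of [16]. Part (ii) extends the rank-one barrier of [18] to nuclear norms of arbitrary linear liftings, including that of [21].

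## 4 Concluding Remarks

We have determined the optimal order of the sample complexity of (1) over all fixed transforms, for $K\le4$, for bounded rank, and for every $p\notin(1/2,2/3)$. Changing the transform alone cannot improve on square reshaping, while an infinite slope of the penalty at the origin can close the entire gap. For $K\ge5$, $1/2<p<2/3$ and growing rank, our two bounds can differ.

Theorem 2 concerns global minimizers, and we do not claim that they can be computed efficiently for $p<1$. The lower bounds do not cover transforms learned from the samples, or convex relaxations outside the form (1).

## Appendix A. Proof of Theorem 2

**Step 1. The error cone.** Let $\mathcal H=\tilde{\mathcal X}-\mathcal X^*\neq0$, $\rho=JR$ and $\sigma_j=\sigma_j(\mathcal L_r\mathcal H)$. Since $\operatorname{rank}\mathcal L_r\mathcal X^*\le\rho$, Lemma 1 with $\mathbf A=\mathcal L_r\mathcal X^*$ and $\mathbf B=-\mathcal L_r\mathcal H$ gives

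$$
G(\mathcal X^*)\ge G(\tilde{\mathcal X})\ge G(\mathcal X^*)-\sum_{j\le\rho}g(\sigma_j)+\sum_{j>\rho}g(\sigma_j).
$$

As in [9], this implies $\sum_{j>\rho}\sigma_j^p\le\sum_{j\le\rho}\sigma_j^p$. The implication is clear if $\sigma_{\rho+1}=0$. Otherwise, put $\omega=g(\sigma_{\rho+1})/\sigma_{\rho+1}^p>0$. Assumption 1(ii) gives $g(\sigma_j)\le\omega\sigma_j^p$ for $j\le\rho$, and the reverse inequality for $j>\rho$.

By Hölder's inequality,
$$
\sum_{\alpha\in\mathfrak T}(R/r_\alpha)^{1-p/2}\|\mathcal H_{(\alpha)}\|_p^p=\sum_j\sigma_j^p\le2\rho^{1-p/2}\big(J\|\mathcal H\|_F^2\big)^{p/2}.
$$
Thus $\mathcal H/\|\mathcal H\|_F$ belongs to
$$
D:=\big\{\mathcal H:\ \|\mathcal H\|_F=1,\ \ \|\mathcal H_{(\alpha)}\|_p^p\le2Jr_\alpha^{1-p/2}\ \text{ for all }\alpha\in\mathfrak T\big\}.
$$
By Lemma 2 with $u=\sqrt m/2$, it suffices to prove $w(D)^2\le C\overline M$.

**Step 2. Dyadic decomposition.** For an integer $s\ge1$, let
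$$\mathfrak M_s=\{\mathcal H:\operatorname{rank}\mathcal H_{(\alpha)}\le sr_\alpha\text{ for all }\alpha\in\mathfrak T\}.$$
Fix $\mathcal H\in D$ and $j\ge0$. We use hierarchical truncation [8]. Let $\Pi_\alpha$ act on the modes in $\alpha$ by projecting onto the leading $2^jr_\alpha$ left singular vectors of $\mathcal H_{(\alpha)}$, or onto all of them if there are fewer. Apply these projections to $\mathcal H$ in order of decreasing $|\alpha|$, and call the result $\mathcal H_j$.

A set treated after $\alpha$ is contained in $\alpha$ or disjoint from it, so its projection cannot increase the rank of the $\alpha$-unfolding. Hence $\mathcal H_j\in\mathfrak M_{2^j}$. The triangle inequality gives
$$
\|\mathcal H-\mathcal H_j\|_F\le\sum_\alpha e_{\alpha,j},\qquad e_{\alpha,j}^2:=\sum_{i>2^jr_\alpha}\sigma_i(\mathcal H_{(\alpha)})^2 .
$$

Fix $\alpha$ and put $a_l=\sigma_{2^lr_\alpha}(\mathcal H_{(\alpha)})$. Monotonicity of the singular values yields
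$$e_{\alpha,j}\le\sum_{l\ge j}(2^lr_\alpha)^{1/2}a_l,\qquad \sum_{l\ge0}2^lr_\alpha a_l^p\le2\|\mathcal H_{(\alpha)}\|_p^p.$$
Since $q\ge1$, $(q+1)/2=1/p$ and $p\le1$, we obtain
$$
\sum_{j\ge0}2^{jq/2}e_{\alpha,j}\le4\sqrt{r_\alpha}\sum_l2^{l/p}a_l\le4\sqrt{r_\alpha}\Big(\sum_l2^la_l^p\Big)^{1/p}\le4(4J)^{1/p}.
$$
Set $\Delta_0=\mathcal H_0$ and $\Delta_j=\mathcal H_j-\mathcal H_{j-1}$. We have $\|\mathcal H_0\|_F\le1$, and $\mathcal H_j=\mathcal H$ for large $j$. Therefore
$$
\mathcal H=\sum_j\Delta_j,\qquad\Delta_j\in\mathfrak M_{2^{j+1}},\qquad\sum_j2^{jq/2}\|\Delta_j\|_F\le C. \tag{6}
$$

**Step 3. The width of $\mathfrak M_s$.** We follow the covering argument of [20]. For $0\le k\le K$, put
$$k'=\min\{k,K-k\},\qquad a=r\min\{s,t\},\qquad b_k=r^{k'}\min\{s,t^{k'}\}.$$
A tensor in $\mathfrak M_s$ has mode ranks at most $a$, and its unfolding along $\{1,\dots,k\}$ has rank at most $b_k$.

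Suppose its norm is at most one. Take its orthogonal Tucker decomposition, followed by the left-orthogonal tensor train decomposition [17] of the core, and pad with zeros. The tensor is then a multilinear function of $K$ matrices of size $n\times a$ and $K$ matrices of sizes $b_{k-1}a\times b_k$, all of spectral norm at most one. The Frobenius norm of this function is bounded by the product of the spectral norms of its arguments.

Note that $(k-1)'+k'+1\le K$ and $\min\{(k-1)',k'\}\le h$. The total number of matrix entries is therefore at most
$$
d_s:=K\big(nrs+r^Ks\min\{s,t\}\min\{s,t^h\}\big).
$$
Taking an $\epsilon/(2K)$-net for each of the $2K$ matrices covers the unit ball of $\mathfrak M_s$ by at most $(6K/\epsilon)^{d_s}$ balls of radius $\epsilon\le1$. By Dudley's inequality,
$$
W_s:=\sup\{\langle\mathcal G,\mathcal H\rangle:\mathcal H\in\mathfrak M_s,\ \|\mathcal H\|_F\le1\}
$$
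satisfies $\mathbb EW_s\le C\sqrt{d_s}$.

**Step 4. The width of $D$.** Since $W_s$ is a 1-Lipschitz function of $\mathcal G$, the Gaussian Poincaré inequality gives $\mathbb E|W_s-\mathbb EW_s|\le1$. By (6),
$$
w(D)\le C\,\mathbb E\sup_j2^{-jq/2}W_{2^{j+1}}\le C\sup_{s\ge1}\sqrt{s^{-q}d_s}+C\sum_j2^{-jq/2}.
$$
The function $s^{1-q}\min\{s,t\}\min\{s,t^h\}$ is a power of $s$ on $[1,t]$ and on $[t,t^h]$, and is non-increasing afterwards. Its values at $1$, $t$ and $t^h$ are $1$, $t^{4-2/p}$ and $t^{1+h(3-2/p)}$. Also $nrs^{1-q}\le nr$. Hence $s^{-q}d_s\le K\overline M$ for all $s\ge1$, and $w(D)^2\le C\overline M$. ∎

## Appendix B. Proof of Theorem 3

Put $\psi_v(\mathbf M)=\sum_j\min\{\sigma_j(\mathbf M)^2,v\}$. We first show that, for every $v>0$,
$$
\mathbb E\,\psi_v(\mathcal L\mathcal Z)\le11\,\mathbb E\,\psi_{\kappa v}(\mathcal L\mathcal X). \tag{7}
$$
After rescaling $\mathcal L$, we may assume $v=1$. On $V$, write $\mathcal L\mathcal X=\sum_i\mathcal X_i\mathbf A_i$.

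**Step 1. Normalization.** Consider the problem
$$
\min_{\mathbf S,\mathbf T\succ0}\ \sum_i\operatorname{Tr}(\mathbf S\mathbf A_i\mathbf T\mathbf A_i^T)+\operatorname{Tr}\mathbf S-\log\det\mathbf S+\operatorname{Tr}\mathbf T-\log\det\mathbf T .
$$
The first term is nonnegative, and $x-\log x$ tends to infinity at both ends of $(0,\infty)$. Thus a minimizer exists. Every stationary point satisfies
$$
\mathbf S^{-1}=\mathbf I+\sum_i\mathbf A_i\mathbf T\mathbf A_i^T,\qquad\mathbf T^{-1}=\mathbf I+\sum_i\mathbf A_i^T\mathbf S\mathbf A_i .
$$
In particular, $\mathbf S,\mathbf T\preceq\mathbf I$. The matrices $\mathbf B_i=\mathbf S^{1/2}\mathbf A_i\mathbf T^{1/2}$ satisfy
$$\sum_i\mathbf B_i\mathbf B_i^T=\mathbf I-\mathbf S,\qquad \sum_i\mathbf B_i^T\mathbf B_i=\mathbf I-\mathbf T.$$
Hence they are admissible, and
$$
\tau:=\sum_i\|\mathbf B_i\|_F^2=\operatorname{Tr}(\mathbf I-\mathbf S)=\operatorname{Tr}(\mathbf I-\mathbf T).
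$$

**Step 2. Upper bound for $\mathcal Z$.** Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\mathbf S$ and $\mathbf T$ for the interval $[1/2,1]$. Each has corank at most $2\tau$. For any $\mathbf M$, the matrix $\mathbf M-\Pi_1\mathbf M\Pi_2$ therefore has rank at most $4\tau$. Moreover,
$$\|\Pi_1\mathbf M\Pi_2\|_F\le2\|\mathbf S^{1/2}\mathbf M\mathbf T^{1/2}\|_F.$$
The Eckart–Young theorem now gives
$$\psi_1(\mathbf M)\le4\tau+4\|\mathbf S^{1/2}\mathbf M\mathbf T^{1/2}\|_F^2.$$
By isotropy, $\mathbb E\|\sum_i\mathcal Z_i\mathbf B_i\|_F^2=\tau$. Hence $\mathbb E\psi_1(\mathcal L\mathcal Z)\le8\tau$.

**Step 3. Lower bound for $\mathcal X$.** Put
$$\mathbf N=\sum_i\mathcal X_i\mathbf B_i=\mathbf S^{1/2}(\mathcal L\mathcal X)\mathbf T^{1/2}.$$
Multiplication by contractions does not increase singular values. Also, $\min\{x,\kappa\}\ge x-x^2/(4\kappa)$ for $x\ge0$. By isotropy and Definition 1,
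$$
\mathbb E\psi_\kappa(\mathcal L\mathcal X)\ge\mathbb E\psi_\kappa(\mathbf N)\ge\mathbb E\|\mathbf N\|_F^2-\frac{\mathbb E\|\mathbf N\|_4^4}{4\kappa}\ge\frac34\tau .
$$
Since $32/3<11$, this proves (7).

**Step 4. General penalties.** The function $\varphi(u)=g(\sqrt u)$ is continuous, concave and non-decreasing, with $\varphi(0)=0$. Its right derivative tends to zero at infinity, because $\varphi(u)\le g(1)\sqrt u$ for $u\ge1$. Consequently,
$$\varphi(u)=\int_0^\infty\min\{u,v\}\,d\nu(v)$$
for the positive measure $\nu=-d\varphi'$. Thus $\Phi_g=\int\psi_v\,d\nu(v)$. Since $\psi_{\kappa v}(\mathbf M)=\kappa\psi_v(\kappa^{-1/2}\mathbf M)$, integrating (7) gives (3). ∎

## Appendix C. Proof of Lemma 3

Isotropy follows directly from independence. For a pairing $\pi$ of $\{1,2,3,4\}$, let $\delta_\pi$ be the indicator that four indices agree within each pair.

Apply Wick's formula to the core with pairing $\pi_0$, and to $\mathbf U_k$ with pairing $\pi_k$. The sum over the four core indices in mode $k$ equals $r^2$ if $\pi_k=\pi_0$, and equals $r$ otherwise. Hence
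$$
\mathbb E\prod_{l=1}^4\mathcal X_{\mathbf i^l}=\sum_{\pi_0,\dots,\pi_K}r^{-\#\{k:\pi_k\ne\pi_0\}}\prod_{k=1}^K\delta_{\pi_k}(i_k^1,i_k^2,i_k^3,i_k^4). \tag{8}
$$

Let $(\mathbf B_{\mathbf i})$ be admissible, and put $\tau=\sum_{\mathbf i}\|\mathbf B_{\mathbf i}\|_F^2$. To compute the fourth moment, we multiply (8) by $\operatorname{Tr}(\mathbf B_{\mathbf i^1}\mathbf B_{\mathbf i^2}^T\mathbf B_{\mathbf i^3}\mathbf B_{\mathbf i^4}^T)$ and sum over the indices. In this trace, the column indices are paired by $(12)(34)$ and the row indices by $(14)(23)$.

Fix the pairings. Let $\alpha$ be the set of modes paired by $(12)(34)$, and let $\beta$ be the set paired by $(14)(23)$. Regard the family as a third-order array $B_{xyz}$, where:

- $x$ collects the column index and the modes in $\alpha$;
- $y$ collects the row index and the modes in $\beta$;
- $z$ collects the remaining modes.

Apart from its power of $r$, the corresponding term is
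$$
\Theta=\sum B_{x_1y_1z_1}B_{x_1y_2z_2}B_{x_2y_2z_1}B_{x_2y_1z_2}.
$$
Let $\mathbf F$ be the unfolding of $B$ with rows indexed by $x$, and let $\Gamma=\mathbf F^T\mathbf F$. By the Cauchy–Schwarz inequality,
$$
|\Theta|=\Big|\sum\Gamma_{(y_1z_1),(y_2z_2)}\Gamma_{(y_2z_1),(y_1z_2)}\Big|\le\|\Gamma\|_F^2\le\|\mathbf F\|^2\tau .
$$
The matrix $\mathbf F$ is a stack of $n_\alpha$ blocks. Each is a submatrix of the block row $(\mathbf B_{\mathbf i}^T)_{\mathbf i}$, whose norm is at most one by admissibility. Thus $\|\mathbf F\|^2\le n_\alpha$. The same argument with $y$ in place of $x$ gives
$$|\Theta|\le\min\{n_\alpha,n_\beta\}\,\tau.$$

Finally, $\pi_0$ differs from at least one of $(12)(34)$ and $(14)(23)$. The weight in (8) is therefore at most $r^{-\min\{|\alpha|,|\beta|\}}$. Summing the $3^{K+1}$ terms gives (4). ∎

## Appendix D. Proofs of Theorems 4 and 1

**Proof of Theorem 4.** Let $\mathcal X$ be the given random tensor and $V$ its subspace. We may assume $m<N$, since otherwise the bound exceeds one. If $\mathcal L$ vanishes on $V$, then no tensor is a unique minimizer, because $\ker\mathcal A\cap V\neq\{0\}$. Otherwise, isotropy gives $0<\mathbb E\|\mathcal L\mathcal X\|_p^p<\infty$.

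Let $\mathcal P$ project $V$ onto the orthogonal complement of $\ker\mathcal A\cap V$ in $V$. Then $\mathcal A\mathcal P=\mathcal A$ on $V$, and rotation invariance gives $\mathbb E\mathcal P=(m/N)\mathrm{Id}$. Put $\theta=11(m\kappa^q/N)^{p/2}$. By (5), some realization $\mathcal X^*$ satisfies $\mathcal L\mathcal X^*\ne0$ and
$$
\mathbb E_{\mathcal A}\|\mathcal L\mathcal P\mathcal X^*\|_p^p\le\theta\,\|\mathcal L\mathcal X^*\|_p^p .
$$
This inequality is homogeneous, so we may scale $\mathcal X^*$ to have $\|\mathcal L\mathcal X^*\|=B$ for any $B>0$. Assumption 1(ii) gives
$$G(\mathcal P\mathcal X^*)\le\ell\|\mathcal L\mathcal P\mathcal X^*\|_p^p,\qquad G(\mathcal X^*)\ge g(B)B^{-p}\|\mathcal L\mathcal X^*\|_p^p.$$
By Markov's inequality,
$$
\mathbb P\big(G(\mathcal P\mathcal X^*)\ge G(\mathcal X^*)\big)\le\theta\,\ell B^p/g(B).
$$
Outside this event, $\mathcal P\mathcal X^*$ is feasible and has a strictly smaller penalty than $\mathcal X^*$. For small $B$, the right side is at most $2\theta$. ∎

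**Proof of Theorem 1.** The upper bound follows from Theorem 2. For the lower bound, Theorem 4 gives
$$m_g^*\ge44^{-2/p}N\kappa^{-q}$$
for every Gaussian Tucker tensor with sizes $n_k\le n$, padded with zeros. We use three choices of sizes.

**Case I.** All $n_k=r$. Then $N=r^K$, and the maximum in (4) is $1$.

**Case II.** $n_1=n$, $n_2=r$, and all other $n_k=1$. Then $N=nr$. If $\alpha$ or $\beta$ is empty, the ratio in (4) is $1$. Otherwise, one of them omits mode 1, so the ratio is at most $1$.

**Case III.** $n_k=n$ for $k\le2h+1$, and $n_K=r$ if $K=2h+2$. Then $N=r^Kt^{2h+1}$. If $\min\{|\alpha|,|\beta|\}\le h$, the ratio in (4) is at most $t^h$. Otherwise, $K=2h+2$, both sets have $h+1$ elements, and one contains mode $K$. The ratio is then $n^hr/r^{h+1}=t^h$.

The three cases give $m_g^*\ge cr^K$, $m_g^*\ge cnr$ and $m_g^*\ge cr^Kt^{2h+1-hq}$. Since $2h+1-hq=1+h(3-2/p)$, the theorem follows. ∎

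## Appendix E. Proof of Theorem 5

We first give a small ball estimate.

**Lemma 4.** *Let $F:\mathbb R^d\to\mathbb R_+$ be continuous and subadditive, with $F(\lambda\mathbf x)=|\lambda|^pF(\mathbf x)$. For a standard Gaussian vector $\mathbf g$ and $\eta>0$,*
$$\mathbb P\big(F(\mathbf g)<\eta\,\mathbb EF(\mathbf g)\big)\le\sqrt{3\eta}.$$

**Proof.** We may assume $F\not\equiv0$. Put $b=\eta\,\mathbb EF(\mathbf g)$, $E=\{F\le b\}$ and $\zeta=\mathbb P(\mathbf g\in E)>0$. Let $\Lambda$ be the maximum of $F$ on the unit sphere, attained at $\mathbf v$.

By subadditivity, $E$ meets every line parallel to $\mathbf v$ in a set of diameter at most $(2b/\Lambda)^{1/p}$. Hence $\zeta\le(2b/\Lambda)^{1/p}$, that is, $\Lambda\le2b\zeta^{-p}$.

The variable $\operatorname{dist}(\mathbf g,E)$ has variance at most one and vanishes with probability $\zeta$. Its mean is therefore at most $\zeta^{-1/2}$. Since $F\le b+\Lambda\operatorname{dist}(\cdot,E)^p$, Jensen's inequality gives
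$$\mathbb EF(\mathbf g)\le b+2b\zeta^{-3p/2}\le3b\zeta^{-2}.$$
Thus $\zeta^2\le3\eta$. ∎

Now let $F_0=\|\mathcal L\mathcal X\|_p^p$. Obtain $F_j$ by integrating out the first $j$ of the Gaussian blocks $\mathcal C,\mathbf U_1,\dots,\mathbf U_K$. Then $F_{K+1}=\mathbb EF_0>0$.

With the later blocks fixed, $F_j$ satisfies the hypotheses of Lemma 4 as a function of block $j+1$. Hence $\mathbb P(F_j<\eta F_{j+1})\le\sqrt{3\eta}$, and
$$
\mathbb P\big(F_0<\eta^{K+1}\mathbb EF_0\big)\le(K+1)\sqrt{3\eta}.
$$

On the other hand, $\mathbb E\mathcal P_\Omega=(m/n^K)\mathrm{Id}$. Put $\kappa=3^{K+1}t^{\lfloor K/2\rfloor}$. By (5) and Markov's inequality,
$$
\mathbb P\big(\|\mathcal L\mathcal P_\Omega\mathcal X\|_p^p\ge\eta^{K+1}\mathbb EF_0\big)\le11\,\eta^{-K-1}(m\kappa^q/n^K)^{p/2}.
$$
Choose $\eta$ to make the first probability at most $\varepsilon/2$. Then choose $c_\varepsilon$ to make the second at most $\varepsilon/2$. ∎

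## Appendix F. Proof of Corollary 1

Fix an admissible family. Put $Q(\mathcal X)=\|\sum_i\mathcal X_i\mathbf B_i\|_4^4$ and $\tau=\sum_i\|\mathbf B_i\|_F^2$. For independent centered summands $\mathcal X_b$, the mixed terms in $\mathbb EQ(\sum_b\mathcal X_b)$ depend only on their covariances. Replacing the summands by Gaussian ones in these terms, and using $Q\ge0$, gives
$$
\mathbb EQ\Big(\sum_b\mathcal X_b\Big)\le\mathbb EQ(\mathcal G)+\sum_b\mathbb EQ(\mathcal X_b), \tag{9}
$$
where $\mathcal G$ is centered Gaussian with the covariance of the sum.

For $r=1$, the core in Lemma 3 is a scalar Gaussian factor, and deleting it decreases the fourth moment. Thus (4) also applies to tensor products of standard Gaussian vectors. In particular, a standard Gaussian vector has matrix kurtosis at most $9$.

(i) Let $\mathcal X$ be $r^{-1/2}$ times a sum of $r$ independent products of $K$ standard Gaussian vectors. It is isotropic, and (9) bounds its matrix kurtosis by
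$$9+3^{K+1}n^{\lfloor K/2\rfloor}/r\le Cn^{\lfloor K/2\rfloor}/r.$$
Theorem 4 with $N=n^K$ gives the claim.

(ii) Let $s=\min\{k,\lfloor n/k\rfloor\}$, and let $\mathbf u\in\mathbb R^s$ be standard Gaussian. Independently, let $\mathbf v\in\mathbb R^{sk}$ consist of $k$ independent blocks, each uniform on $\{\pm\sqrt s\,\mathbf e_1,\dots,\pm\sqrt s\,\mathbf e_s\}$. Then $\mathbf u\otimes\mathbf v$ has the required structure and is isotropic in dimension $N=s^2k$.

Apply (9) conditionally on $\mathbf u$, and then apply Lemma 3 with orders two and one. For a standard Gaussian $\mathbf g\in\mathbb R^{sk}$, we get
$$
\mathbb EQ(\mathbf u\otimes\mathbf v)\le\mathbb EQ(\mathbf u\otimes\mathbf g)+s\sum_{j=1}^{sk}\mathbb EQ(\mathbf u\otimes\mathbf e_j)\le27s\tau+9s\tau .
$$
Theorem 4 now gives $m\ge c\,sk\ge\frac c2\min\{k^2,n\}$. ∎
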